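# Mixing Times of Gibbs Samplers for Generalized Inverse Gamma Stochastic Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract**

The flexible tail volatility model of León-González (2019) multiplies the precision by a beta variable at each date, and it is estimated by updating the volatilities and the multipliers in turn. This paper proves a limit on that strategy. Suppose that $T$ observations come from the model with normal errors, degrees of freedom $n>1$ and persistence above one half, and that the parameters are known or drawn from a compactly supported prior. Then every such sampler with Gibbs (or positive reversible) multiplier steps needs at least $T^{1/\kappa-o(1)}$ iterations to mix from a warm start, even if it draws the volatilities exactly. The exponent $\kappa>1$ is explicit and tends to one as the persistence tends to one.

Two upper bounds hold when the parameters are known, the beta parameter $V$ satisfies $7\le V\le n-3$, and the first date also carries a multiplier. The simplest existing sampler, with exact multiplier draws, attains the exponent $1/\kappa$. A new sampler, which draws all volatilities and multipliers jointly at cost $O(T)$ per iteration, mixes from a warm start in $T^{o(1)}$ iterations.

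JEL: C11, C15

Keywords: Gibbs Sampling, Mixing Time, Stochastic Volatility, Kesten Exponent, Weak Poincaré Inequality.

## 1 Introduction

Since Kim et al. (1998), a guiding principle in Bayesian computation for stochastic volatility has been to draw the whole volatility path in one block. León-González (2019) carried this out for models in which the precision follows the autoregressive gamma (ARG) process of Gourieroux and Jasiak (2006). He proposed two algorithms, the h-Gibbs and the m-Gibbs, and found the second to be far more efficient in experiments with the ARG model. He also introduced the flexible tail (FTARG) process, in which independent beta multipliers produce jumps in volatility. Given the multipliers this is an ARG process with time-varying coefficients, so either algorithm can be used once a step for the multipliers is added.

Related work on gamma type volatility includes series expansions of the likelihood (Creal (2017), León-González and Majoni (2025)) and more general Poisson mixing (Bassetti et al. (2026)). These models have no multipliers. We know of no convergence rate for any FTARG sampler.

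Another literature studies how dependence between blocks slows down a Gibbs sampler (e.g. Liu et al. (1994), Papaspiliopoulos et al. (2007), Kastner and Frühwirth-Schnatter (2014)). Closest to our lower bound is Papaspiliopoulos and Roberts (2008), who show for fixed data that a Gibbs sampler can behave like a random walk in the tails of the posterior. Closest to our upper bounds is Karjalainen et al. (2024), who prove that the conditional particle filter with backward sampling mixes in $O(\log T)$ iterations. They assume a strong mixing condition, which the FTARG transition density does not satisfy.

This paper asks how much FTARG samplers can gain from better volatility steps. We prove that samplers which alternate between volatilities and multipliers need $T^{1/\kappa-o(1)}$ iterations, where $\kappa$ is the exponent of Kesten (1973) and Goldie (1991) for the multipliers. The bound holds for typical data with normal errors, $n>1$ and persistence above one half. Its cause is the calmest stretch of the sample, where the volatilities almost determine the multipliers although the data do not.

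We then take known parameters with $7\le V\le n-3$ and the initial condition of Section 2. In that setting the h-Gibbs with exact multiplier draws already attains the bound. Hence neither the m-Gibbs nor a perfect volatility step can improve on it by a power of $T$. The obstacle can be removed by leaving this class of samplers: we construct auxiliary variables given which all volatilities and multipliers can be drawn together, and prove that the resulting sampler mixes in $T^{o(1)}$ iterations.

Section 2 sets out the model and Section 3 the samplers. Section 4 states the bounds and Section 5 concludes. Proofs are in the appendix.

## 2 Model

### 2.1 The FTARG Process

We treat the regression coefficients as known, so that $y_t\mid\sigma_t\sim N(0,\sigma_t^2)$. The parameters are $\Theta=(n,V,\rho^2,\theta^2)$, and we write

$$\alpha=n/2,\qquad a=V/2,\qquad c=\rho^2,\qquad k_t=\frac{1}{2\theta^2\sigma_t^2},\qquad q_t=\theta^2y_t^2 .$$

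Let $Ga(s,\lambda)$ be the gamma distribution with shape $s$ and rate $\lambda$. In these units the FTARG model is

$$h_t\mid k_{t-1}\sim Poi(ck_{t-1}),\qquad x_t\mid h_t\sim Ga(\alpha+h_t,1),\qquad k_t=B_tx_t,\qquad q_t=E_t/k_t, \tag{1}$$

with independent $B_t\sim Beta(a,a)$ and $E_t\sim Ga(1/2,1)$. The multiplier $B_t$ is called $\widetilde T_t$ in León-González (2019).

The persistence, meaning the slope of $E(k_t\mid k_{t-1})$, is $c/2$. We assume throughout that $n>1$ and $1<c<2$.

We start the process with $x_1\sim Ga(\alpha,1-c/2)$ and $k_1=B_1x_1$. León-González (2019) takes $k_1\sim Ga(\alpha,2-c)$ instead. Both choices give $k_1$ the stationary mean. The lower bound holds for either, and the other results use ours.

### 2.2 The Tail Exponent

The function

$$\psi(s)=E\big((cB_t)^s\big)=c^s\,\frac{\Gamma(a+s)\Gamma(2a)}{\Gamma(a)\Gamma(2a+s)}$$

is strictly convex, with $\psi(0)=1$, $\psi(1)=c/2<1$ and $\psi(s)\to\infty$. There is therefore a unique $\kappa=\kappa(\Theta)>1$ such that

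$$\psi(\kappa)=1 .$$

For fixed $V$, $\kappa$ decreases to 1 as the persistence increases to 1.

Tables 1 and 2 of León-González (2019) use $\rho^2=1.96$ and include $(V,n)=(40,96.2)$ and $(27.5,83.8)$. For these values $(\psi(2),\psi(3))$ equals $(0.984,1.010)$ and $(0.994,1.040)$, so $1/3<1/\kappa<1/2$ in both cases.

## 3 Gibbs Samplers

Let $\pi$ be the posterior, extended to any auxiliary variables in use.

### 3.1 Alternating Samplers

We call a sampler *alternating* if an iteration consists of a fixed number of steps, each of which preserves $\pi$ and is of one of two types:

- **Type I.** The step leaves the vector of multipliers $B$ unchanged. It is otherwise arbitrary.
- **Type II.** The step leaves $(\Theta,h)$ unchanged or leaves $(\Theta,k)$ unchanged. Its kernel is reversible and is a positive operator on $L^2(\pi)$.

Variables that a step integrates out are regarded as redrawn at the end of that step. Positivity holds for Gibbs draws and data augmentation steps (Liu et al. (1994)), and for random walk Metropolis steps with normal increments (Baxendale (2005)).

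The FTARG versions of the h-Gibbs and the m-Gibbs are alternating. They update $B$ given $(\Theta,h)$, either exactly, or through a negative binomial auxiliary variable, or by a random walk step, whose increments we take to be normal. All their other steps are of Type I. The class also contains the ideal sampler that draws $(\Theta,k,h)$ exactly given $B$.

With known parameters and exact multiplier draws, the simplest member of the class is the following.

**The h-Gibbs**

- Draw $(B,k)\mid h$, independently across dates.
- Draw $h\mid(B,k)$, independently across dates.

### 3.2 Drawing Volatilities and Multipliers Jointly

Suppose that

$$V\ge7,\qquad n\ge V+3. \tag{2}$$

The stationary moment $E(\sigma_t^{2s})$ is finite exactly when $s<\min(V,n)/2$ (León-González (2019), Proposition 1). Thus (2) lies in the region where the multipliers determine the tail of the volatility. It includes both examples of Section 2.2.

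Define

$$N=\lfloor\alpha-a-3/2\rfloor,\qquad \delta=\alpha-a-1/2-N,\qquad \gamma=2a+N-\alpha .$$

Then $N\ge0$, $1\le\delta<2$ and $\gamma=a-1/2-\delta>1$. Given the variables in (1), introduce independently across dates

$$w_t\sim Ga(\gamma,x_t),\qquad j_t\sim Bin(N,1-B_t),\qquad u_t\mid j_t\sim Ga(\delta+j_t,k_t), \tag{3}$$

with $w_t$ independent of $(j_t,u_t)$.

The shapes are chosen so that all powers of $x_t$ cancel, which produces the beta-gamma conjugacy of Smith and Miller (1986) and Shephard (1994). Removing a power by means of a gamma variable is itself a familiar device (e.g. James et al. (2009)).

**Proposition 1** *Assume (2). Set $\nu_1=1-c/2$ and*

$$\ell_t=\nu_t+w_t,\qquad \mu_t=\ell_t+u_t,\qquad \lambda_t=\mu_t+q_t,\qquad \nu_{t+1}=\frac{\lambda_t}{c+\lambda_t}. \tag{4}$$

*Let $\Psi(z)=\sum_{j=0}^N\Psi_jz^j$, where $\Psi_j=\binom Nj\Gamma(a+j)/\Gamma(\delta+j)$. An exact draw from the posterior given $(\Theta,w,u)$ is obtained by drawing $k_T\sim Ga(\alpha,\lambda_T)$ and then, for $t=T,\dots,1$,*

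$$\Pr(j_t=j)\propto\Psi_j(u_t/\ell_t)^j,\qquad g_t\sim Ga(a+j_t,\ell_t),\qquad x_t=k_t+g_t,\qquad B_t=k_t/x_t, \tag{5}$$

$$h_t\sim Poi\Big(\frac{cx_t}{c+\lambda_{t-1}}\Big),\qquad k_{t-1}\sim Ga(\alpha+h_t,\,c+\lambda_{t-1})\qquad(t\ge2). \tag{6}$$

*The joint density of $(w,u,q)$ given $\Theta$ is proportional to*

$$\prod_{t=1}^T q_t^{-1/2}\,\nu_t^{\alpha}\,w_t^{\gamma-1}u_t^{\delta-1}\,\ell_t^{-a}\,\Psi(u_t/\ell_t)\,\lambda_t^{-\alpha}. \tag{7}$$

*Under this distribution the vectors $\omega_t=(w_t,u_t,q_t)/\nu_t$ are independent and identically distributed.*

This gives a sampler that uses $O(T)$ draws from standard distributions per iteration.

**The w-Gibbs**

- Draw $(w,u)\mid(k,h,B)$ from (3), discard $j$, and compute (4).
- Draw $(k,h,B)\mid(w,u)$ as in Proposition 1.

## 4 Bounds on the Efficiency of the Algorithms

For a kernel $P$, define the *mixing time* $\tau(P)$ as the smallest $i$ such that

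$$\|\pi_0P^i-\pi\|_{TV}\le1/8\quad\text{for every initial distribution }\pi_0\le2\pi .$$

Such initial distributions are called warm starts. A lower bound on $\tau$ is also a lower bound for arbitrary starts.

**Proposition 2** *Let the prior have compact support in $\{n>1,\ V>0,\ 1<\rho^2<2,\ \theta^2>0\}$. It may be a point mass. Draw $\Theta_0$ from the prior and $y_1,\dots,y_T$ from the model. Fix $\varepsilon>0$ and $m$. With probability tending to one, every alternating sampler $P$ with at most $m$ steps per iteration satisfies*

$$\tau(P)\ge T^{1/\kappa(\Theta_0)-\varepsilon}.$$

The idea is that the largest precision in the sample is about $K=T^{1/\kappa}$. Near that date, either $h$ or $k$ determines $B_t$ up to an error of about $K^{-1/2}$. The multiplier therefore moves in steps of that size and needs about $K$ of them to cross its posterior range.

The proof exhibits a bounded function of one multiplier whose stationary autocorrelation stays above $1/2$ for that many iterations. This multiplier is almost equal to $\sigma_{t-1}^2/(\rho^2\sigma_t^2)$, so the slowness affects the volatility path itself. Since it is local in time, it is compatible with the satisfactory parameter diagnostics reported by León-González (2019).

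**Proposition 3** *Let $\Theta$ be known, with $1<\rho^2<2$ and (2), and let the data be generated by the model. For every $\varepsilon>0$, with probability tending to one,*

$$\tau(\text{w-Gibbs})\le T^{\varepsilon},\qquad \tau(\text{h-Gibbs})\le T^{1/\kappa+\varepsilon}.$$

Under these conditions, the best mixing time among alternating samplers is therefore $T^{1/\kappa+o(1)}$. If each iteration visits every date, they need at least $T^{1+1/\kappa-o(1)}$ operations. The w-Gibbs needs $T^{1+o(1)}$ draws.

## 5 Conclusions

Treating the FTARG model as an ARG model conditional on its multipliers has a cost that grows as a power of the sample size. Under the conditions of Proposition 2, no improvement of the volatility step removes this cost. Under those of Proposition 3 the power is exactly $1/\kappa$, and drawing the multipliers together with the volatilities reduces it to zero.

The results are asymptotic, and we have not compared running times at particular sample sizes. Upper bounds outside (2), with unknown parameters, or from arbitrary starts remain open.

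## Appendix

### Conventions and Standard Results

Throughout, $T$ is large and $C$ denotes constants that do not depend on $T$ or on the data. We write $\Pr$ for probability under the model, and "w.h.p." for "with $\Pr$ tending to one". By Markov's inequality, an event with $\Pr\le T^{-d-1}$ has posterior probability at most $T^{-d}$ w.h.p. The same applies to the mean of a nonnegative variable.

Because $\alpha>1/2$, a $Ga(\alpha+h,1)$ variable with $h\sim Poi(z)$ has the law of $(\sqrt z+Z)^2+G$, with independent $Z\sim N(0,1/2)$ and $G\sim Ga(\alpha-1/2,1)$. We may therefore enlarge the model so that

$$x_t=\big(\sqrt{ck_{t-1}}+Z_t\big)^2+G_t\qquad(t\ge2), \tag{8}$$

where all $Z_t,G_t,B_t,E_t$ are independent given $\Theta$.

We use two published inequalities.

- **(BL)** If a density on an open convex set is proportional to $e^{-U}$, with $U$ smooth and $\nabla^2U$ positive definite, then $\operatorname{var}F\le E[\nabla F'(\nabla^2U)^{-1}\nabla F]$ (Brascamp and Lieb (1976)).
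- **(HS)** If the ratio of two unnormalized densities lies in $[1/D,D]$, then a bound $\operatorname{var}F\le E(Y)$ with $Y\ge0$ under one implies $\operatorname{var}F\le D^2E(Y)$ under the other (Holley and Stroock (1987)).

### Proof of Proposition 1

Suppose that $x_t\sim Ga(\alpha,\nu_t)$ given $(w_s,u_s,q_s)_{s<t}$, as is true for $t=1$. Drop the subscript $t$ and put $g=x-k$. The conditional density of $(x,k,j,w,u,q)$ is a constant times

$$\nu^\alpha x^{\alpha-1}e^{-\nu x}\cdot\frac{k^{a-1}g^{a-1}}{x^{2a-1}}\cdot\binom Nj\frac{g^jk^{N-j}}{x^N}\cdot x^\gamma w^{\gamma-1}e^{-wx}\cdot\frac{k^{\delta+j}u^{\delta+j-1}e^{-uk}}{\Gamma(\delta+j)}\cdot k^{1/2}q^{-1/2}e^{-qk}.$$

The power of $x$ is $\alpha-2a-N+\gamma=0$. The power of $k$ is $a-1+N+\delta+1/2=\alpha-1$. The expression thus equals

$$q^{-1/2}\nu^\alpha w^{\gamma-1}\cdot\binom Nj\frac{u^{\delta+j-1}}{\Gamma(\delta+j)}\,g^{a+j-1}e^{-\ell g}\cdot k^{\alpha-1}e^{-\lambda k}.$$

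So, given $(w_s,u_s,q_s)_{s\le t}$, the variable $k_t$ is $Ga(\alpha,\lambda_t)$ and is independent of $(j_t,g_t)$, whose law is (5).

Integrating out $(k,g,j)$ gives the $t$-th factor of (7). That factor is homogeneous of degree $-3$ in $(\nu,w,u,q)$. Hence the conditional law of $\omega_t$ does not depend on the past.

Next, the conditional density of $(k_t,h_{t+1},x_{t+1})$ is proportional to

$$\frac{k^{\alpha+h-1}e^{-(c+\lambda_t)k}}{\Gamma(\alpha+h)}\cdot\frac{(cx)^h}{h!}\cdot x^{\alpha-1}e^{-x}.$$

This gives (6) and $x_{t+1}\sim Ga(\alpha,\nu_{t+1})$, which completes the induction. By the Markov property, conditioning also on later variables does not change the backward transitions (5) and (6). ∎

### Proof of Proposition 2

We may assume that $20\varepsilon<1/\kappa$ on the support of the prior. Put $\eta=T^{-\varepsilon}$ and $K=T^{1/\kappa(\Theta_0)-\varepsilon}$.

Call a date $t\ge2$ *exceptional* if $B_t\notin[\eta,1-\eta]$ or $E_t<\eta$. For an integer $r$, let $\mathcal E$ be the event that:

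- (a) $|Z_t|$, $\sqrt{G_t}$, $\sqrt{E_t}$ and $|\sqrt{h_t}-\sqrt{ck_{t-1}}|$ are at most $\log T$ for all $t\ge2$;
- (b) among any $r$ consecutive dates at most $r/100$ are exceptional.

The variables in (a) have uniformly sub-Gaussian tails. Given $\Theta$, dates are exceptional independently, with probability at most $C\eta^{\min(a,1/2)}$. We can thus fix $r\ge100$ so that $\Pr(\mathcal E^c)\le T^{-3}$. Then $\pi(\mathcal E^c)\le T^{-2}$ w.h.p.

On $\mathcal E$ we have $\sqrt{k_t}\le\sqrt{ck_{t-1}}+2\log T$, and so

$$k_t\ge T^\varepsilon\ \Longrightarrow\ k_{t-1}\ge k_t/3. \tag{9}$$

*Step 1: the data contain a calm stretch.* Condition on $\Theta_0$. Let $d=\psi'(\kappa)>0$ and $L=\lceil d^{-1}\log(4K)\rceil$. Divide the dates after $3r$ into blocks of length $L$.

Within a block, run the recursion $z_t=\sqrt{B_t}(\sqrt c\,z_{t-1}+Z_t)$ from zero. By (8), $\sqrt{k_t}\ge z_t$. Given $B$, the final value of $z$ is a centered normal with variance at least $\frac14\prod cB_t$.

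Tilt the law of each $B_t$ by $(cB_t)^\kappa$, so that $\log(cB_t)$ has mean $d$. By the central limit theorem, the tilted probability of $\sum\log(cB_t)\in[Ld,Ld+\sqrt L]$ is bounded below. Hence

$$\Pr\Big(\prod cB_t\ge4K\Big)\ge C^{-1}e^{-\kappa(Ld+\sqrt L)}=K^{-\kappa-o(1)}.$$

Each block therefore ends with $z\ge\sqrt K$ with probability at least $T^{-1+\kappa\varepsilon-o(1)}$, independently of the other blocks. So w.h.p. $k_t\ge K$ for some $t>3r$. By dominated convergence this also holds after averaging over $\Theta_0$.

By (9) and (a), w.h.p. there is a window of $2r$ dates on which $y_t^2\le C\log^2T/K$.

Fix data that have such a window and satisfy $\pi(\mathcal E^c)\le T^{-2}$. From now on the parameters and latent variables are a draw from $\pi$. On $\mathcal E$, the second half of the window contains a date that is not exceptional. At that date $k_t=E_t/q_t\ge\eta K/(C\log^2T)$. By (9), on $\mathcal E$,

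$$k_t\ge\eta^2K\quad\text{on the first half of the window and at the date before it.} \tag{10}$$

*Step 2: one multiplier in this stretch has a spread out posterior.* Let $\mathcal R_s$ be the event

$$B_s,B_{s+1}\in[\eta,1-\eta],\qquad q_sk_s\le1/\eta,\qquad \sqrt{ck_s}\ge2|Z_{s+1}|.$$

On $\mathcal E$ it fails for at most $r/50$ of the first $r-1$ dates of the window. We can thus fix one of these dates $s$ with $\pi(\mathcal R_s^c)\le1/8$.

Condition on $\Theta$, on all $Z_t,G_t$, and on all $k_t$ with $t\ne s$. This fixes $x_s$. With $\beta$ the $Beta(a,a)$ density, the conditional density of $B_s$ at $b$ is proportional to

$$\beta(b)\,b^{1/2}e^{-q_sx_sb}\,\frac{\beta(k_{s+1}/X(b))}{X(b)},\qquad X(b)=\big(\sqrt{cx_sb}+Z_{s+1}\big)^2+G_{s+1}.$$

Take a value $b$ at which $\mathcal R_s$ holds, and move it by at most $\eta^3$. Then $b$, $1-b$ and $X(b)$ change by factors $1+O(\eta^2)$. The quantity $1-k_{s+1}/X(b)$ changes by a factor $1+O(\eta)$, and $q_sx_sb$ changes by at most $\eta$. The density therefore changes by a factor of at most 2. As it integrates to one, its value at $b$ is at most $\eta^{-3}$.

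It follows that every interval of length $2\eta^4$ contains $B_s$ with posterior probability at most $1/8+2\eta\le1/4$.

Let $f$ be $(B_s-b_0)/\eta^4$ truncated to $[-1,1]$, with $b_0$ chosen so that $\pi(f)=0$. In $L^2(\pi)$ we then have $\|f\|^2\ge3/4$.

*Step 3: each step barely moves $f$.* By (a) and (10), on $\mathcal E$ both $k_s/(ck_{s-1})$ and $h_{s+1}/(ch_s)$ lie within $C\log T/(\eta\sqrt K)$ of $B_s$.

Let $S$ be a Type II kernel. In the definition of $f$, replace $B_s$ by a ratio that $S$ leaves unchanged, reading a ratio with zero denominator as 0. This gives a function $\hat f$ with $S\hat f=\hat f$. Since $0\le S\le I$,

$$\langle f,(I-S)f\rangle\le\|f-\hat f\|^2\le\frac{C\log^2T}{\eta^{10}K}+4T^{-2}\le D:=\frac1{\eta^{11}K}.$$

Positivity also gives $\langle F,(I-S)F\rangle\le\|F\|^2-\|SF\|^2$ for every $F$. By the Cauchy–Schwarz inequality,

$$|\langle f,F-SF\rangle|\le\sqrt D\,\big(\|F\|^2-\|SF\|^2\big)^{1/2}. \tag{11}$$

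For a Type I kernel the left side of (11) is zero, because the step does not change $f$. So (11) holds for every step.

Starting from $F=f$, apply (11) to each of the at most $mi$ factors of $P^i$. The differences of squared norms sum to at most 1, so

$$\langle f,P^if\rangle\ge3/4-\sqrt{miD}.$$

This is at least $1/2$ whenever $i\le1/(16mD)$. The distribution $\pi_0=(1+f)\pi$ is a warm start, and $\pi_0P^i(f)-\pi(f)=\langle f,P^if\rangle$. Hence $\|\pi_0P^i-\pi\|_{TV}\ge1/4$ for these $i$, and

$$\tau(P)\ge T^{1/\kappa(\Theta_0)-12\varepsilon}/(16m).$$

As $\varepsilon$ is arbitrary, the proposition follows. ∎

### Proof of Proposition 3

Take $\varepsilon$ small enough that $R=T^{1/\kappa+3\varepsilon}\le T$. We describe $(w,u)$ by the equivalent coordinates

$$\xi=(\log\ell_t,\log\mu_t)_{t\le T},$$

and call $\xi$ a path. The map $(w,u)\mapsto(\ell,\mu)$ has unit Jacobian.

Lemma 1 bounds the range of $\xi$. Lemma 2 gives a Poincaré inequality on short intervals of dates, and Lemma 3 joins the intervals. Lemma 4 transfers the result to the sampler. Outside the proof of Lemma 1, $E$ and $\operatorname{var}$ refer to the posterior.

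**Lemma 1** *W.h.p. the data are such that $q_t\le T^2$ and $\nu_t\ge1/R$ for all $t$ and all $(w,u)$.*

*Proof.* Under the model, $E(q_t)=\frac12E(B_t^{-1})E(x_t^{-1})\le C$. This gives the first claim.

Given $B$, the variable $k_t$ is gamma with shape $\alpha$ and scale $s_t=B_t(1+cs_{t-1})$. For $1\le p<\kappa$ we have $\psi(p)<1$, so Minkowski's inequality gives $\sup_tE(k_t^p)<\infty$. Hence $\max_tk_t\le T^{1/\kappa+\varepsilon}$ w.h.p.

Fix $r>4/\varepsilon$. Since $\Pr(E_t<T^{-\varepsilon})\le CT^{-\varepsilon/2}$, w.h.p. any $r$ consecutive dates include one with $E_t\ge T^{-\varepsilon}$. At such a date $q_t\ge T^{-1/\kappa-2\varepsilon}$.

Finally, (4) gives $\nu_{t+1}\ge\frac13\min\{1,\max(\nu_t,q_t)\}$. Iterating this at most $r$ times, from such a date or from $t=1$, proves the second claim. ∎

**Lemma 2** *There is a constant $C_0$, depending only on $(\alpha,a,c)$, with the following property. For data as in Lemma 1, any interval of dates $I$ and any bounded smooth $F$,*

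$$\operatorname{var}(F\mid\xi_{I^c})\le e^{C_0|I|}\log^2T\;E\big(|\nabla_IF|^2\mid\xi_{I^c}\big).$$

*Proof.* We find coordinates in which the posterior is log-concave up to a bounded factor per date. Let $p_t=c-1+q_t>0$ and

$$v_t^-=\frac{\nu_t}{\nu_t+p_t},\qquad v_t^\circ=\frac{\ell_t}{\ell_t+p_t},\qquad v_t=\frac{\mu_t}{\mu_t+p_t}.$$

The coordinates are $z_t^\circ=\log v_t^\circ$ and $z_t=\log v_t$. The support is $v_t^-<v_t^\circ<v_t<1$, where $v_t^-$ is a function of $z_{t-1}$. The Jacobian factors are $\ell_t/(1-v_t^\circ)$ and $\mu_t/(1-v_t)$.

Write $\asymp$ for equality up to a factor bounded above and below in terms of $(\alpha,a,c)$. Using $\nu_t<1$ and $p_t\ge c-1$,

$$w_t=\ell_t\Big(1-\frac{v_t^-}{v_t^\circ}\Big)\Big(1+\frac{\nu_t}{p_t}\Big)\asymp\ell_t\Big(1-\frac{v_t^-}{v_t^\circ}\Big),\qquad u_t=\frac{\mu_t}{1-v_t^\circ}\Big(1-\frac{v_t^\circ}{v_t}\Big),$$

$$\Psi\Big(\frac{u_t}{\ell_t}\Big)\asymp\Big(\frac{\mu_t}{\ell_t}\Big)^N,\qquad \frac{\lambda_t}{\nu_{t+1}}=1+p_t+\mu_t\asymp\frac{p_t}{1-v_t},\qquad \lambda_t=\frac{q_t+(c-1)v_t}{1-v_t}.$$

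Substitute these in (7). Apart from a constant, and from bounded factors that each involve at most two adjacent dates, the posterior density of $(z^\circ,z)$ is

$$\big(q_T+(c-1)v_T\big)^{-\alpha}\prod_{t=1}^T\Big(1-\frac{v_t^-}{v_t^\circ}\Big)^{\gamma-1}\Big(1-\frac{v_t^\circ}{v_t}\Big)^{\delta-1}(v_t^\circ)^{a-\alpha}(1-v_t^\circ)^{N+\frac12}\,v_t^{\alpha-a-\frac12}(1-v_t)^{a-\frac12}. \tag{12}$$

Put $D_t=cp_{t+1}/(1+p_{t+1})$, which is at least $c-1$. Then

$$v_{t+1}^-=\frac1{1+p_{t+1}}\cdot\frac{q_t+(c-1)v_t}{q_t+D_t-(D_t-c+1)v_t}.$$

The numerator and the reciprocal of the denominator are both log-convex in $z_t$. So $\log v_{t+1}^-$ is convex in $z_t$, and the support is convex.

The function $\log(1-e^s)$ is concave and decreasing, and $\gamma,\delta\ge1$. Hence every factor of (12) is log-concave. Moreover, the powers of $1-v_t^\circ$ and $1-v_t$ contribute curvature at least $v/(2(1-v)^2)$ in each coordinate $z=\log v$.

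By Lemma 1 every coordinate lies in $[-4\log T,0]$. Multiply (12) by $\exp(-z^2/\log^2T)$ for each coordinate in $I$, which is again a bounded factor. The Hessian of the resulting potential is at least the diagonal matrix with entries

$$\frac v{2(1-v)^2}+\frac2{\log^2T}\ \ge\ \frac1{4(1-v)^2\log^2T}.$$

Finally, $(1-v)\,\partial F/\partial z$ is the derivative of $F$ in the corresponding coordinate of $\xi$. The lemma follows from (BL) and (HS). ∎

**Lemma 3** *Fix $\zeta>0$. Let $W=\lceil\zeta\log T\rceil$ and $I_t=(t,t+2W]\cap[1,T]$. W.h.p., every $F$ with $|F|\le1$ satisfies*

$$\operatorname{var}F\le C\log^6T\sum_{t=0}^{T-1}E\operatorname{var}(F\mid\xi_{I_t^c})+6T^{-2}.$$

*Proof.* We exchange segments between two independent posterior paths $\xi,\xi'$, adapting the cluster swapping of Sheffield (2005).

*Step 1: good dates.* Call a date *regular* for a path if $\omega_t\in[1/M,M]^3$. By Proposition 1, under the model dates are irregular independently, with a probability $\epsilon_M$ that tends to zero as $M$ grows. Fix $M\ge1$ with $2^W\epsilon_M^{W/100}\le T^{-5}$.

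Call a path *typical* if any $W$ consecutive dates include at most $W/100$ irregular ones. By a union bound, w.h.p. a posterior path is typical with probability at least $1-T^{-3}$.

Fix an integer $b\ge6$ with $4M^2(1+1/M)^{-b/2}\le1/(2M)$. Call $s\in[1,T-b]$ *good* if $s$, $s+b$ and at least $b/2$ of the dates between them are regular for both paths.

If both paths are typical, then any $W$ consecutive dates in $[1,T-b]$ include at least $4W/5$ good ones. Indeed, at most $4W/100$ of the dates involved are irregular for either path. They spoil at most $8W/100$ values of $s$ through the endpoints. Spoiling $s$ through the interior takes at least $b/3$ of them, which accounts for at most $12W/100$ further values.

*Step 2: splicing.* For $1\le s\le T-b$, define the path $\xi\oplus_s\xi'$ as follows. It has the $(w_t,u_t)$ of $\xi$ for $t\le s$ and those of $\xi'$ for $t>s$, except that $u_{s+b}$ is adjusted to make $\mu_{s+b}=\mu'_{s+b}$. It thus coincides with $\xi'$ after date $s+b$. If the adjusted value is not positive, the path is given density zero. Put

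$$\sigma_s(\xi,\xi')=(\xi'\oplus_s\xi,\ \xi\oplus_s\xi').$$

Replacing the coordinate $u_{s+b}$ by $\mu_{s+b}$ has unit Jacobian, and in the new coordinates $\sigma_s$ only exchanges the entries with $t\le s$. So $\sigma_s$ is an involution that preserves Lebesgue measure in $(w,u,w',u')$.

Let $Q_s$ be the factor by which $\sigma_s$ multiplies the density of the pair. It involves only the factors of (7) with $s<t\le s+b$, and it is symmetric in the two paths. If $|s-s'|\ge b$, then $\sigma_s$ and $\sigma_{s'}$ commute, and each leaves the other's $Q$ unchanged. Let $\sigma_0$ be the identity and $\sigma_T$ the exchange of the whole paths, with $Q_0=Q_T=1$.

We claim that there is a constant $\chi\in(0,1)$ with $\chi\le Q_s\le1/\chi$ at every good date. To see this, compare $\tilde\xi=\xi\oplus_s\xi'$ with $\xi'$.

Regularity at $s$ gives $1\le\lambda_s/q_s\le4M^2$ for both paths. So $\tilde\lambda_s$ and $\lambda'_s$ are within a factor $4M^2$ of each other. By (4), $\tilde\nu_{t+1}/\nu'_{t+1}$ lies between 1 and $\tilde\lambda_t/\lambda'_t$. Also, for $s<t<s+b$,

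$$\frac{\tilde\lambda_t}{\lambda'_t}-1=\frac{\nu'_t}{\lambda'_t}\Big(\frac{\tilde\nu_t}{\nu'_t}-1\Big).$$

Here $\nu'_t/\lambda'_t\le1$ always, and $\nu'_t/\lambda'_t\le(1+1/M)^{-1}$ at regular dates. By the choice of $b$,

$$|\tilde u_{s+b}-u'_{s+b}|=|\tilde\nu_{s+b}-\nu'_{s+b}|\le\frac{\nu'_{s+b}}{2M}\le\frac{u'_{s+b}}2 .$$

Thus on $(s,s+b]$ each of $\nu,w,u,\ell,\lambda$ changes by a factor of at most $4M^2$. The same holds with the two paths interchanged, and the claim follows from (7).

*Step 3: cuts.* Divide the dates into stretches of length $2b$, ignoring an incomplete last one. Choose one date uniformly from the first half of each stretch, independently of everything else. Declare each chosen date $s$ a *cut*, independently, with probability

$$\min(1,Q_s)\,\mathbf 1\{\chi\le Q_s\le1/\chi\}.$$

The dates $0$ and $T$ are always cuts.

The product of this probability and the density of the pair is unchanged by $\sigma_s$. Hence, given the chosen dates and the cuts, the law of the pair is invariant under $\sigma_s$ for every cut $s$.

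Let $H_{s,t}$ be the first component of $\sigma_s\sigma_t(\xi,\xi')$, so that $H_{s,s}=\xi$. The maps $\sigma_s\sigma_{s'}$ for consecutive cuts $s<s'$ are commuting involutions whose product is $\sigma_T$. Apply each of them according to an independent fair sign. This does not change the law of the pair.

A function $\phi$ of fair signs $e$ satisfies

$$E(\phi(e)-\phi(-e))^2\le4\operatorname{var}\phi\le\sum_iE(\phi(e)-\phi(e^{(i)}))^2,$$

where $e^{(i)}$ has its $i$-th sign reversed. Taking $\phi$ to be $F$ evaluated at the first component gives

$$\operatorname{var}F=\tfrac12E\big(F(\xi)-F(\xi')\big)^2\le\tfrac12E\sum_{s<s'\text{ consecutive cuts}}\big(F(\xi)-F(H_{s,s'})\big)^2. \tag{13}$$

Let $L=\lceil\log^2T\rceil$. If both paths are typical, any $L$ consecutive dates include at least $L/4$ good dates in the first halves of stretches that they contain. They then contain no cut with probability at most $e^{-\chi L/(4b)}$.

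So, outside an event of probability $3T^{-3}$, both paths are typical and consecutive cuts are at most $L$ apart. That event contributes at most $6T^{-2}$ to (13).

*Step 4: short moves.* Outside that event, take consecutive cuts $s<s'$ and set $t_0=s$. While $s'-t_i>W+2b$, choose a good date $t_{i+1}\in(t_i+b,t_i+b+W]$. End the sequence at $s'$. The paths $H_{s,t_i}$ and $H_{s,t_{i+1}}$ agree outside $I_{t_i}$.

With $\Delta_t=F-E(F\mid\xi_{I_t^c})$, it follows that

$$\big(F(\xi)-F(H_{s,s'})\big)^2\le2L\sum_i\Big[\Delta_{t_i}(H_{s,t_i})^2+\Delta_{t_i}(H_{s,t_{i+1}})^2\Big].$$

For any fixed $s,t,t'$ that can occur here, the change of variables $\sigma_s\sigma_{t'}$ gives

$$E\big[\Delta_t(H_{s,t'})^2\,\mathbf 1\{Q_s\ge\chi,\ Q_{t'}\ge\chi\}\big]\le\chi^{-2}E(\Delta_t^2).$$

Each $t$ occurs with at most $(L+1)^2$ pairs $(s,t')$. Since $E(\Delta_t^2)=E\operatorname{var}(F\mid\xi_{I_t^c})$, summing in (13) proves the lemma. ∎

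The constant $C_0$ of Lemma 2 does not depend on $\zeta$. Choosing $\zeta$ with $2C_0\zeta<\varepsilon$, we obtain w.h.p., for all smooth $F$ with $|F|\le1$,

$$\operatorname{var}F\le T^\varepsilon E|\nabla F|^2+6T^{-2}. \tag{14}$$

This is a weak Poincaré inequality (e.g. Andrieu et al. (2022)). We pass from it to the sampler by a bound on Fisher information. Chen et al. (2022) obtain an analogous transfer for Gaussian auxiliary variables.

**Lemma 4** *W.h.p., every function $f$ of $(k,h,B)$ with $|f|\le1$ satisfies*

$$\operatorname{var}f\le T^{2\varepsilon}E\operatorname{var}(f\mid\xi)+6T^{-2}. \tag{15}$$

*Proof.* Let $F=E(f\mid\xi)$. Since $\operatorname{var}f=\operatorname{var}F+E\operatorname{var}(f\mid\xi)$, it suffices by (14) to show that

$$|\nabla F|^2\le C\log T\,\operatorname{var}(f\mid\xi).$$

All expectations below are conditional on $\xi$.

We first bound $E(x_t)$. By Proposition 1,

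$$E(x_t)\le\frac{2\alpha}{\nu_t}+d_tE(x_{t+1}),\qquad d_t=\frac c{(c+\lambda_t)^2}\le\min\Big(\frac1c,\frac{\nu_{t+1}}{\nu_t}\Big),$$

with the last term absent at $t=T$. Iterating and using $1/R\le\nu_t<1$,

$$\nu_tE(x_t)\le2\alpha\sum_{i\ge0}\min(1,Rc^{-i})\le C\log T. \tag{16}$$

Now differentiate in a direction with components $A_t$ for $\log\ell_t$ and $A'_t$ for $\log\mu_t$. The derivative of $F$ is the covariance of $f$ with the score. The score is the sum of the centered scores of the successive backward draws, and these are uncorrelated. We bound their variances.

- The draw of $k_T$ contributes at most $\alpha A_T'^2$.
- By (16), the draws of $h_{t+1}$ and $k_t$ contribute

$$\Big(\frac{\mu_tA_t'}{c+\lambda_t}\Big)^2\big(\alpha+2E(h_{t+1})\big)\le A_t'^2\big(\alpha+2\nu_{t+1}E(x_{t+1})\big)\le CA_t'^2\log T.$$

- The density of $g_t$ is proportional to $g^{a-1}e^{-\ell_tg}\Phi(u_tg)$, where $\Phi(z)=\sum_j\binom Njz^j/\Gamma(\delta+j)$. We have $\Phi'/\Phi\le C$ and $z\Phi'/\Phi\le N$. The derivative of $u_t=\mu_t-\ell_t$ is at most $(\ell_t+u_t)(|A_t|+|A_t'|)$ in absolute value. So the uncentered score is at most $C(|A_t|+|A_t'|)(1+\ell_tg_t)$ in absolute value. Its second moment is at most $C(A_t^2+A_t'^2)$.

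The score thus has variance at most $C\log T\sum_t(A_t^2+A_t'^2)$. The Cauchy–Schwarz inequality completes the proof. ∎

*The bound for the w-Gibbs.* Suppose that a positive reversible kernel $P$ satisfies

$$\operatorname{var}f\le A\,\langle f,(I-P)f\rangle+1/T\quad\text{whenever }|f|\le1, \tag{17}$$

with $A\ge1$. Then

$$\operatorname{var}(Pf)\le\operatorname{var}f-\langle f,(I-P)f\rangle\le(1-1/A)\operatorname{var}f+1/(AT).$$

Iterating gives $\operatorname{var}(P^if)\le e^{-i/A}+1/T$. For a warm start, $|\pi_0P^i(f)-\pi(f)|\le\operatorname{var}(P^if)^{1/2}$. Hence $\tau(P)\le3A+1$.

For the w-Gibbs, $\langle f,(I-P)f\rangle=E\operatorname{var}(f\mid\xi)$. So (15) gives $\tau\le3T^{2\varepsilon}+1$.

*The bound for the h-Gibbs.* Let $\phi$ be a function of $h$ with $|\phi|\le1$, and put $f=E(\phi\mid k,x)$. Write $Df$ for the gradient of $f$ in the coordinates $(\sqrt{k_t},\sqrt{x_t})_{t\le T}$. We first show that

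$$\operatorname{var}(f\mid\xi)\le CR\,E\big(|Df|^2\mid\xi\big). \tag{18}$$

Given $\xi$, the draws in Proposition 1 can be written as

$$k_T=\frac{S_0^2}{\lambda_T},\qquad x_t=k_t+\frac{S_t^2}{\ell_t},\qquad k_{t-1}=\frac{\big(\sqrt{cx_t/(c+\lambda_{t-1})}+Z'_t\big)^2+S_t'^2}{c+\lambda_{t-1}},$$

with independent $S_0,S_t,S'_t,Z'_t$.

Up to a bounded factor, each of these variables has density $e^{-s^2}$ times a log-concave function. For $S_t$ this uses $\Phi(z)\asymp(1+\sqrt z)^{2N}$. By (BL), (HS) and the subadditivity of variance for independent variables, their joint law satisfies a Poincaré inequality with constant $C$.

Under perturbations of these variables,

$$|d\sqrt{k_T}|\le\sqrt R\,|dS_0|,\qquad |d\sqrt{x_t}|\le|d\sqrt{k_t}|+\sqrt R\,|dS_t|,$$

$$|d\sqrt{k_{t-1}}|\le c^{-1/2}|d\sqrt{x_t}|+|dZ_t'|+|dS'_t|.$$

As $c>1$, the map to $(\sqrt k,\sqrt x)$ is $C\sqrt R$-Lipschitz in Euclidean norm. This proves (18).

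Next we bound $Df$. Given $(k,x)$, the $h_t$ are independent, with probabilities proportional to $z_t^h/(h!\,\Gamma(\alpha+h))$, where now $z_t=ck_{t-1}x_t$. For this law, shifting the index of summation gives

$$E[h(h+\alpha-1)]=z,\qquad E(h)=E\frac z{\alpha+h},\qquad E[h(h-1)]=E\frac{hz}{\alpha+h}\le(Eh)^2 .$$

The last inequality holds because $h$ and $z/(\alpha+h)$ are negatively correlated. Hence $\operatorname{var}h\le E(h)\le\min(z,\sqrt z)$.

We have $\partial f/\partial\log z_t=\operatorname{cov}(\phi,h_t\mid k,x)$, and each coordinate enters at most one $z_t$. Bessel's inequality therefore gives

$$|Df|^2\le4\max_{t\ge2}\Big[\min(z_t,\sqrt{z_t})\Big(\frac1{k_{t-1}}+\frac1{x_t}\Big)\Big]\operatorname{var}(\phi\mid k,x).$$

For $r,s>0$ we have $\min(r^2,r/s)\le(1+|r-s|)^2$, as the cases $s<1$ and $s\ge1$ show. Apply this in both orders to $\sqrt{x_t}$ and $\sqrt{ck_{t-1}}$. It yields

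$$|Df|^2\le8c\,U\operatorname{var}(\phi\mid k,x),\qquad U=\max_{t\ge2}\big(1+|\sqrt{x_t}-\sqrt{ck_{t-1}}|\big)^2. \tag{19}$$

By (8), $U\le\max_t(1+|Z_t|+\sqrt{G_t})^2$. So $U\mathbf 1\{U>\log^2T\}$ has mean at most $T^{-10}$ under the model, and posterior mean at most $T^{-9}$ w.h.p.

Combining (15), (18) and (19) with $\operatorname{var}\phi=\operatorname{var}f+E\operatorname{var}(\phi\mid k,x)$ gives

$$\operatorname{var}\phi\le T^{1/\kappa+6\varepsilon}\,E\operatorname{var}(\phi\mid k,x)+1/T .$$

This is (17) for the Markov chain formed by the successive values of $h$. The full state is generated from $h$ in one further iteration, so $\tau(\text{h-Gibbs})\le3T^{1/\kappa+6\varepsilon}+2$. As $\varepsilon$ is arbitrary, both claims of the proposition follow. ∎
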